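# Backward error of quasi-MAP estimates: analysis of the approximate IAS algorithm with generalized gamma hyperpriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large problems, the iterative alternating sequential (IAS) algorithm is often run with its Tikhonov step replaced by a few steps of unregularized CGLS. The inner error need not tend to zero, and the output, called the quasi-MAP estimate, is in general not the maximum a posteriori (MAP) estimate. We ask which problem it solves. Suppose that the generalized gamma hyperprior is in the convex range and that CGLS is stopped before the Tikhonov functional increases. We prove that the limit of any convergent run is the exact MAP estimate for data within $4\delta+3R$ of the given data, where $\delta$ and $R$ are the discrepancy norms of the MAP estimate and of the limit. The constants are independent of the matrix, its dimensions and the hyperparameters. In the non-convex range, the limit is a critical point for perturbed data, and we bound the perturbation when the variances concentrate on linearly independent columns. Examples show that the algorithm can stall far from the MAP estimate and that it can cycle. In the convex range, a fractional last CGLS step and a sufficiently damped variance update bring the averaged iterates within $4\delta^2+O(1/t)$ of the minimal objective value after $t$ iterations, with no assumption of convergence.

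Conditionally Gaussian models with generalized gamma hyperpriors reduce sparse reconstruction to a sequence of weighted least squares problems. The IAS algorithm alternates between a Tikhonov problem for the signal and scalar updates of the prior variances. When the Tikhonov problems are solved exactly, the algorithm is a descent method. Its convergence for the gamma hyperprior was established in [2, 7]. Calvetti, Pragliola, Somersalo and Strang [6] identified hyperparameter ranges in which the objective function is convex, and convergence throughout the globally convex range was proved in [14].

The two-dimensional examples of [6], however, use a different algorithm. The *approximate IAS* drops the quadratic penalty from the inner problem and applies the conjugate gradient method for least squares (CGLS) to the priorconditioned system. It stops when the discrepancy reaches the noise level or the Tikhonov functional starts to grow. The output is known as the quasi-MAP (qMAP) estimate [3, 4, 5]. It is reported in [6] to be comparable to the MAP estimate, and sometimes better, with a number of CGLS steps governed by the size of the support. This raises a question: *for which data is the qMAP estimate the MAP estimate, and how far are they from the measured data?*

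The closest results that we know of do not answer it. The convergence theory of reweighted least squares with conjugate gradient inner solvers [9] requires tolerances that shrink along the iteration. The regularization theory of CGLS [16, 10, 12], including the comparison of its prediction risk with that of ridge regression [13], concerns one fixed linear problem. Here each output determines the next matrix. The spectral estimates in [4, 15] explain why priorconditioning speeds up the inner solver, but do not identify the limit of the outer iteration.

We show that a dual vector, which CGLS produces without additional matrix-vector products, determines the perturbed data. The test on the Tikhonov functional keeps this vector under control, however ill-conditioned the matrix is. For convex hypermodels, this gives a backward error bound with absolute constants for the limit of any convergent run (Theorem 3.3). The bound involves the discrepancy of the limit, and we show that this term cannot be omitted. It disappears if the last CGLS step is given a suitable fractional length. If the variance update is also damped, we obtain a bound on the objective value for every run, convergent or not (Theorem 4.1). All statements refer to exact arithmetic.

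Section 1 recalls the model and the algorithm. Section 2 studies the inner iteration and its cost. The backward error is estimated in Section 3, and the damped algorithm is analyzed in Section 4. Section 5 contains examples that show the role of the hypotheses.

## 1. Hierarchical model and approximate IAS

### 1.1. The MAP estimate

We use the non-dimensional formulation of [6]. Let $\mathsf A\in\mathbb R^{m\times n}$ be the whitened and scaled forward matrix, with columns $a_j$, and let $b\in\mathbb R^m$ be the data. Up to a constant, the negative log-posterior of the signal $z$ and the variances $\xi_j>0$ is

$$\Phi(z,\xi)=\frac12\|b-\mathsf Az\|^2+\sum_{j=1}^n\Big(\frac{z_j^2}{2\xi_j}+V(\xi_j)\Big),\qquad V(\xi)=\xi^r-\eta\log\xi ,$$

where either $r>0$ and $\eta>0$, or $r<0$ and $\eta<-3/2$. For fixed $z_j$, the minimizing variance $\xi_j=\varphi(z_j)$ is the unique positive solution of

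$$z_j^2=2\xi_j^2V'(\xi_j)=2\xi_j(r\xi_j^r-\eta). \tag{1}$$

The function $\varphi$ is even and smooth. On $[0,\infty)$ it increases strictly from $\varphi(0)=(\eta/r)^{1/r}$ to infinity [6, Lemmas 3.1 and 3.2]. Scalar functions act on vectors componentwise, and $\mathsf D_\xi=\operatorname{diag}(\xi)$.

Eliminating the variances gives

$$\Psi(z)=\Phi(z,\varphi(z))=\frac12\|b-\mathsf Az\|^2+\sum_{j=1}^n\pi(z_j),\qquad \pi'(z_j)=\frac{z_j}{\varphi(z_j)} .$$

Thus $z$ is a critical point for the data $b$ if and only if

$$z=\mathsf D_{\varphi(z)}\mathsf A^{\mathsf T}(b-\mathsf Az). \tag{2}$$

If $r\ge1$, then $V''>0$, so $\pi'=\operatorname{sign}(\cdot)\sqrt{2V'(\varphi(\cdot))}$ is strictly increasing. Hence $\Psi$ is strictly convex and coercive, and its only critical point is the MAP estimate $z^*$. In this case we write

$$\xi^*=\varphi(z^*),\quad d^*=b-\mathsf Az^*,\quad v^*=\mathsf A^{\mathsf T}d^*,\quad \delta=\|d^*\|,\quad \Psi^*=\Psi(z^*).$$

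By (1) and (2),

$$z_j^*=\xi_j^*v_j^*,\qquad (v_j^*)^2=2V'(\xi_j^*). \tag{3}$$

### 1.2. The approximate update

Given the current variances $\xi$, put $\mathsf B=\mathsf A\mathsf D_\xi^{1/2}$. The exact IAS algorithm sets $z=\mathsf D_\xi^{1/2}w$, where $w$ minimizes

$$G(w)=\|b-\mathsf Bw\|^2+\|w\|^2 ,$$

and then replaces $\xi$ by $\varphi(z)$.

The approximate IAS instead computes the CGLS iterates $w_0=0,w_1,\dots$ for the system $\mathsf Bw=b$. It uses the *reduced Krylov subspace* (RKS) solution [6, Definition 1.1], which is $w_k$ for the first $k$ such that

$$\|b-\mathsf Bw_{k+1}\|\le\sqrt m\qquad\text{or}\qquad G(w_{k+1})>\tau\,G(w_k). \tag{4}$$

If CGLS terminates first, its last iterate is used. In [6], $\tau$ is slightly larger than one as a safeguard. Our absolute constants apply to $\tau=1$, and Remark 3.4 treats $\tau>1$.

## 2. The inner iteration

Throughout this section $\xi$ is fixed. Write $d_k=b-\mathsf Bw_k$ and $g_k=\mathsf B^{\mathsf T}d_k$, and let $N$ be the first index with $g_N=0$. For $k<N$, the CGLS recursion is

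$$w_{k+1}=w_k+\alpha_kp_k,\qquad \alpha_k=\frac{\|g_k\|^2}{\|\mathsf Bp_k\|^2},\qquad p_k=g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,p_{k-1},\qquad p_0=g_0 .$$

We use the classical facts [11] that $g_0,\dots,g_{N-1}$ are mutually orthogonal, and that $\mathsf Bp_0,\dots,\mathsf Bp_{N-1}$ are nonzero and mutually orthogonal.

Along with $w_k$, define a *dual vector* $y_k$ and a *time* $\rho_k$ by $y_0=0$, $\rho_0=0$, $q_0=b$ and

$$y_{k+1}=y_k+\alpha_kq_k,\qquad q_k=d_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,q_{k-1},\qquad \rho_{k+1}=\rho_k+\frac{\|p_k\|^2}{\|\mathsf Bp_k\|^2}.$$

By induction, $\mathsf B^{\mathsf T}q_k=p_k$ and $\mathsf B^{\mathsf T}y_k=w_k$.

Let $\mathsf H_k$ be the compression of $\mathsf B^{\mathsf T}\mathsf B$ to $\mathscr K_k=\operatorname{span}\{p_0,\dots,p_{k-1}\}$. The directions $p_l$ are conjugate, so $\mathsf H_k^{-1}=\sum_{l<k}p_lp_l^{\mathsf T}/\|\mathsf Bp_l\|^2$ on $\mathscr K_k$. Therefore

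$$\rho_k=\operatorname{trace}\mathsf H_k^{-1}. \tag{5}$$

In other words, $\rho_k$ is the modulus of the slope of the residual polynomial at the origin, a standard quantity in the regularization theory of CGLS [16, 10].

Put $u_k=d_k-d_{k+1}=\alpha_k\mathsf Bp_k$ for $k<N$, and $u_N=d_N$. These vectors are mutually orthogonal, and $d_k=\sum_{j\ge k}u_j$. Let

$$\gamma_j=\|u_j\|^2\quad(j\le N),\qquad \mu_k=\|g_k\|^{-2},\quad M_k=\sum_{i\le k}\mu_i\quad(k<N).$$

For $k<N$ we have $\gamma_k=\alpha_k\|g_k\|^2$, and unrolling the recursions gives

$$w_{k+1}-w_k=\gamma_k\sum_{i\le k}\mu_ig_i,\qquad \rho_{k+1}-\rho_k=\gamma_kM_k, \tag{6}$$

$$y_{k+1}-y_k=\gamma_k\sum_{i\le k}\mu_id_i=\gamma_k\sum_{j=0}^NM_{\min(j,k)}\,u_j. \tag{7}$$

The first lemma shows that the second test in (4) is a test on the time.

**Lemma 2.1.** *For $k<N$,*
$$G(w_{k+1})-G(w_k)=\gamma_k(\rho_k+\rho_{k+1}-1).$$
*In particular, once $G$ increases it keeps increasing. For $\tau=1$, the RKS solution $w_k$ satisfies $\rho_k\le1$, with or without the discrepancy test.*

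Proof: By (6) and the orthogonality of the $g_i$, for $l\le k$ we have
$$\langle w_{k+1}-w_k,\,w_{l+1}-w_l\rangle=\gamma_k\gamma_lM_l=\gamma_k(\rho_{l+1}-\rho_l).$$
Hence $\|w_{k+1}\|^2-\|w_k\|^2=2\gamma_k\rho_k+\gamma_k(\rho_{k+1}-\rho_k)$. Since $\|d_{k+1}\|^2-\|d_k\|^2=-\gamma_k$, the formula follows. The times $\rho_k$ increase, which gives the second claim. For $\tau=1$, the RKS solution has either $k=0$ or $G(w_k)\le G(w_{k-1})$. In the latter case $\rho_{k-1}+\rho_k\le1$. □

Following [12, 13], we interpolate between the iterates and use the time as the parameter.

**Definition 2.2.** *The* CGLS path *$\rho\mapsto(w,d,y)$ is the piecewise linear function with value $(w_k,d_k,y_k)$ at $\rho_k$, continued for $\rho\ge\rho_N$ by $(w_N,\ d_N,\ y_N+(\rho-\rho_N)d_N)$. The* step of time $\rho$ *returns $z=\mathsf D_\xi^{1/2}w$. The step of time $1$ is called the* completed step.

Since $\mathsf B^{\mathsf T}d_N=0$, we have $w=\mathsf B^{\mathsf T}y$ along the whole path. Thus every step satisfies

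$$z=\mathsf D_\xi\mathsf A^{\mathsf T}y,\qquad d=b-\mathsf Az. \tag{8}$$

The exact update is characterized by (8) together with $y=d$. The difference $y-d$ is therefore what we need to control.

**Lemma 2.3.** *The point $(w,d,y)$ of the CGLS path at time $\rho\ge0$ satisfies*

$$\langle y,d\rangle\ge\rho\|d\|^2,\qquad \|y\|\le\rho\|b\|,\qquad \|w\|^2\le\rho\|b\|^2 . \tag{9}$$

*Moreover, for every $\omega\in\mathbb R^m$,*

$$\|y\|^2\le(1+\rho)^2\Big(\frac12\sum_{j=1}^n\xi_j\langle a_j,y-\omega\rangle^2+\|\omega\|^2+\|d\|^2\Big). \tag{10}$$

Proof: By (6) and (7), the coefficient of $u_j$ in $y_k$ is $\sum_{l<k}\gamma_lM_{\min(j,l)}$. It lies in $[0,\rho_k]$, and equals $\rho_k$ for $j\ge k-1$. Also, $\mathsf Bw_k=\sum_{j<k}u_j$. Interpolating, or using the continuation if $\rho\ge\rho_N$, we obtain

$$b=\sum_ju_j,\qquad y=\sum_jc_ju_j,\qquad \mathsf Bw=b-d=\sum_je_ju_j,$$

where $0\le c_j\le\rho$ and $0\le e_j\le1$, and where $c_j=\rho$ whenever $e_j<1$. It follows that $\|y\|\le\rho\|b\|$ and

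$$\langle y,d\rangle=\rho\sum_j(1-e_j)\gamma_j\ge\rho\|d\|^2,\qquad \|w\|^2=\langle y,\mathsf Bw\rangle=\sum_jc_je_j\gamma_j\le\rho\|b\|^2 .$$

This proves (9).

Let $\mathsf K=\mathsf B\mathsf B^{\mathsf T}$, and let $\mathscr U$ be the span of the $u_j$. With $g_{N+1}=0$, we have $\mathsf B^{\mathsf T}u_j=g_j-g_{j+1}\in\mathscr K_N$. Hence $\mathsf K$ maps $\mathscr U$ into itself, and

$$\langle u_i,\mathsf Ku_j\rangle=\langle g_i-g_{i+1},\,g_j-g_{j+1}\rangle\le0,\qquad i\ne j .$$

Normalize the nonzero $u_j$ to obtain an orthonormal basis of $\mathscr U$. In this basis, the restriction of $\mathsf I+\mathsf K$ is a positive definite matrix $\mathsf S$ with nonpositive off-diagonal entries.

Such a matrix satisfies the discrete maximum principle: $\mathsf Sx\ge0$ implies $x\ge0$, componentwise. Indeed, if $x^-$ is the negative part of $x$, then $0\le\langle x^-,\mathsf Sx\rangle\le-\langle x^-,\mathsf Sx^-\rangle$, which forces $x^-=0$.

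Put $\widehat d=(\mathsf I+\mathsf K)^{-1}b\in\mathscr U$. Since $\mathsf Ky=\mathsf Bw$,

$$(\mathsf I+\mathsf K)\big((1+\rho)\widehat d-y\big)=\sum_j(1+\rho-c_j-e_j)u_j ,$$

and the coefficients on the right are nonnegative. Thus $0\le y\le(1+\rho)\widehat d$ in the orthonormal basis, and so $\|y\|\le(1+\rho)\|\widehat d\|$.

It remains to estimate $\widehat d$. Write $b=\mathsf K(y-\omega)+\mathsf K\omega+d$, and take coordinates in an orthonormal eigenbasis of $\mathsf K$ with eigenvalues $\lambda_i\ge0$. Since $2\lambda_i+\lambda_i^2+1=(1+\lambda_i)^2$, the Cauchy–Schwarz inequality gives

$$[\widehat d\,]_i^2=\frac{\big(\lambda_i[y-\omega]_i+\lambda_i[\omega]_i+[d]_i\big)^2}{(1+\lambda_i)^2}\le\frac{\lambda_i}2[y-\omega]_i^2+[\omega]_i^2+[d]_i^2 .$$

Summing over $i$ proves (10). □

The time also limits the cost. For $S\subset\{1,\dots,n\}$, define the background variance

$$\varepsilon_S(\xi)=\sum_{j\notin S}\xi_j\|a_j\|^2 .$$

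**Proposition 2.4.** *If $k\le N$ and $\rho_k\le1$, then $k\le|S|+\sqrt{\varepsilon_S(\xi)}$ for every $S$.*

Proof: Suppose that $l=k-|S|>0$. Choose orthonormal vectors $f_1,\dots,f_l\in\mathscr K_k$ that vanish on $S$. Then $\sum_i\langle f_i,\mathsf H_kf_i\rangle=\sum_i\|\mathsf Bf_i\|^2\le\varepsilon_S(\xi)$. By (5), $\sum_i\langle f_i,\mathsf H_k^{-1}f_i\rangle\le1$. Since $\langle f_i,\mathsf H_kf_i\rangle\langle f_i,\mathsf H_k^{-1}f_i\rangle\ge1$ for each $i$, the Cauchy–Schwarz inequality yields $l^2\le\varepsilon_S(\xi)$. □

The RKS rule with $\tau=1$ and the completed step each compute at most one iterate beyond such an index $k$. Both therefore need at most $|S|+1$ CGLS iterations when $\varepsilon_S(\xi)<1$. This quantifies the connection between cost and support observed in [6].

## 3. Backward error

A *run* of the approximate IAS is a sequence in which $z^{t+1}$ is obtained from $\xi^t$ by a step of some time $\rho^t$, and $\xi^{t+1}=\varphi(z^{t+1})$. The times may depend on the history in any way.

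**Definition 3.1.** *A* qMAP estimate *is the limit of $z^t$ along a convergent run.*

We first compare a single step with the MAP estimate. Let $r\ge1$, let $(\xi,z,d,y)$ satisfy (8), and put $v=\mathsf A^{\mathsf T}y$, so that $z_j=\xi_jv_j$. Define

$$Q=\sum_j\xi_j(v_j-v_j^*)^2,\qquad Q^*=\sum_j\xi_j^*(v_j-v_j^*)^2,$$

$$W=\sum_j(\xi_j-\xi_j^*)\big(V'(\xi_j)-V'(\xi_j^*)\big),\qquad J=\sum_j(\xi_j-\xi_j^*)\big(v_j^2-2V'(\xi_j)\big).$$

The quantities $Q$, $Q^*$ and $W$ are nonnegative. By (1), $J=0$ if $\xi=\varphi(z)$.

**Lemma 3.2.** *Let $r\ge1$ and assume (8). Then*

$$J+Q+Q^*+2W=2\langle y-d^*,\,d^*-d\rangle. \tag{11}$$

*If $(z,d,y)$ comes from a step of time $\rho\le1$, then*

$$\Psi(z)-\Psi^*+J+Q^*+W\le4\delta^2+2(1-\rho)\|d\|^2. \tag{12}$$

Proof: For each $j$,

$$2(v_j-v_j^*)(\xi_jv_j-\xi_j^*v_j^*)=(\xi_j-\xi_j^*)\big(v_j^2-(v_j^*)^2\big)+(\xi_j+\xi_j^*)(v_j-v_j^*)^2 .$$

Sum over $j$ and use (3). The right side becomes $J+2W+Q+Q^*$. The left side becomes $2\langle y-d^*,\mathsf A(z-z^*)\rangle$, and $\mathsf A(z-z^*)=d^*-d$. This proves (11).

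Next, $\frac12\|d\|^2-\frac12\|d^*\|^2=\frac12\|d-d^*\|^2-\langle v^*,z-z^*\rangle$. Together with (3), this gives

$$\Phi(z,\xi)-\Psi^*=\frac12\|d-d^*\|^2+\frac Q2+\sum_j\Big(V(\xi_j)-V(\xi_j^*)-V'(\xi_j^*)(\xi_j-\xi_j^*)\Big).$$

The last sum is at most $W$ by convexity, and $\Psi(z)\le\Phi(z,\xi)$. By (11), the left side of (12) is therefore at most

$$2\langle y-d^*,d^*-d\rangle+\frac12\|d-d^*\|^2-\frac Q2 .$$

Inequality (10) with $\omega=d^*$ gives $Q/2\ge\frac14\|y\|^2-\delta^2-\|d\|^2$. Substituting this and collecting terms, we obtain the upper bound

$$\Big(2\langle y,d^*\rangle-\frac14\|y\|^2\Big)-\frac12\|d-d^*\|^2+2\big(\|d\|^2-\langle y,d\rangle\big).$$

The first term is at most $4\delta^2$. The last is at most $2(1-\rho)\|d\|^2$ by (9). □

We can now state the main result.

**Theorem 3.3.** *Let $z$ be the qMAP estimate of a convergent run with times $\rho^t\le\Lambda$, where $\Lambda\ge1$, and let $R=\|b-\mathsf Az\|$. There are data $\widetilde b\in\mathbb R^m$ for which $z$ is a critical point of the MAP objective function, and which have the following properties.*

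*(a) If $r\ge1$, then $z$ is the MAP estimate for $\widetilde b$, and*
$$\|\widetilde b-b\|\le(1+\Lambda)^2\delta+(2+\Lambda)R .$$
*If moreover $\Lambda=1$, as for the RKS rule with $\tau=1$, then*
$$\|\widetilde b-b\|\le4\delta+3R,\qquad \Psi(z)-\Psi^*\le4\delta^2+2R^2 .$$

*(b) If $r\ge1$ and all steps are completed, then*
$$\|\widetilde b-b\|\le5\delta,\qquad \Psi(z)-\Psi^*\le4\delta^2 .$$

*(c) Let $(r,\eta)$ be any pair allowed in Section 1, and let $\Lambda=1$. Suppose that $\varepsilon_S(\varphi(z))\le1/4$ for a nonempty set $S$ whose columns are linearly independent, with smallest singular value $\sigma_S$. Then*
$$\|\widetilde b-b\|\le3R+\frac3{\sigma_S}\Big(\sum_{j\in S}\pi'(z_j)^2\Big)^{1/2}.$$

Proof: We have $\xi^t\to\xi=\varphi(z)$. The dual vectors are bounded by (9), so a subsequence of them converges to some $y$. Put $d=b-\mathsf Az$ and $P=\langle y,d\rangle$. In the limit, (8) holds, $P\ge0$, and (10) holds with $\Lambda$ in place of $\rho$. If all steps are completed, then $P\ge R^2$. Define

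$$\widetilde b=\mathsf Az+y=b+(y-d).$$

Then (8) is exactly the critical point equation (2) for the data $\widetilde b$. If $r\ge1$, it follows that $z$ is the MAP estimate for these data.

(a) Put $c=1+\Lambda$ and $\nu=\|y+d\|$. Since $J=0$, identity (11) gives

$$\frac Q2\le\langle y-d^*,d^*-d\rangle\le\delta\nu-\delta^2-P .$$

Inserting this in (10) with $\omega=d^*$, we get

$$\|y\|^2\le c^2(\delta\nu+R^2-P). \tag{13}$$

As $c^2\ge2$ and $P\ge0$, it follows that

$$\nu^2=\|y\|^2+2P+R^2\le c^2\delta\nu+(c^2+1)R^2 .$$

Hence $\nu\le c^2\delta+(c+1)R$. Finally, $\|\widetilde b-b\|=\|y-d\|\le\nu$ because $P\ge0$.

The bounds on $\Psi(z)-\Psi^*$ in (a) and (b) follow by passing to the limit in (12), in which $J$ tends to zero.

(b) Put $E=\|y-d\|$, so that $\nu^2=E^2+4P$. By (13) with $c=2$, and since $P\ge R^2$,

$$E^2=\|y\|^2-2P+R^2\le4\delta\nu-P\le16\delta^2+\frac{\nu^2}4-P=16\delta^2+\frac{E^2}4 .$$

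Thus $E\le8\delta/\sqrt3\le5\delta$.

(c) Let $\omega$ be the orthogonal projection of $y$ onto $\operatorname{span}\{a_j:j\in S\}$. For $j\in S$ we have $\langle a_j,\omega\rangle=\langle a_j,y\rangle=\pi'(z_j)$. Hence

$$\|\omega\|^2\le\sigma_S^{-2}\sum_{j\in S}\pi'(z_j)^2 .$$

Only the indices $j\notin S$ contribute to the sum in (10). That sum is therefore at most $\varepsilon_S(\xi)\|y-\omega\|^2\le\|y\|^2/4$, and (10) yields $\|y\|^2\le8(\|\omega\|^2+R^2)$. Consequently,

$$\|y-d\|^2\le\|y\|^2+R^2\le9(\|\omega\|^2+R^2),$$

which implies the claim. □

The existence of $\widetilde b$ uses only (8); the substance of the theorem is the size of the perturbation. Suppose that $r\ge1$, that $\Lambda=1$, and that both estimates fit the whitened data to the noise level $\sqrt m$. Then $\|\widetilde b-b\|\le7\sqrt m$, for any conditioning of $\mathsf A$ and any $\eta>0$. Every error bound for the MAP estimate that depends on the noise only through its norm then applies to the qMAP estimate, with that norm increased by $7\sqrt m$.

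In (c), the second term measures the shrinkage that the penalty exerts on the components in $S$. For $r<1$, we have $\pi'(z_j)\to0$ as $|z_j|\to\infty$ by [6, Lemma 3.2], so large components contribute little.

**Remark 3.4.** *If $\tau>1$, the RKS solution may have a time larger than one. The first estimate in (a) then applies with any bound $\Lambda\ge1$ on the computed times. To retain $\Lambda=1$, it suffices to return the computed iterate with the smallest value of $G$, by Lemma 2.1.*

For the completed step, the estimates described in (b) always exist.

**Proposition 3.5.** *Let $r>0$, and let $\xi_{\max}$ satisfy $2(r\xi_{\max}^r-\eta)\ge\|b\|^2$. If $\xi\in[\varphi(0),\xi_{\max}]^n$ and $z$ results from a step of time at most one, then $\varphi(z)$ lies in the same box. The iteration with completed steps has a fixed point in this box.*

Proof: By (9), $z_j^2\le\xi_j\|w\|^2\le\xi_{\max}\|b\|^2\le2\xi_{\max}(r\xi_{\max}^r-\eta)$. The first claim now follows from (1).

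By Brouwer's theorem, it remains to show that the completed step is continuous in $\xi$. Fix $\xi$, with termination index $N$, and let $\xi'\to\xi$. Primes denote the quantities belonging to $\xi'$. The recursion shows that $w_k'\to w_k$ and $\rho_k'\to\rho_k$ for $k\le N$.

The matrices $\mathsf B'$ have constant rank, so their pseudoinverses converge, and $(\mathsf B')^+b\to\mathsf B^+b=w_N$. For $k\ge N$, the vector $w_k'-(\mathsf B')^+b$ lies in the row space of $\mathsf B'$, and

$$\|\mathsf B'(w_k'-(\mathsf B')^+b)\|\le\|\mathsf B'(w_N'-(\mathsf B')^+b)\|\to0 .$$

Thus any additional iterates tend uniformly to $w_N$. The $w$-component of the CGLS path therefore converges at every time. □

## 4. Approximate IAS with relaxation

Theorem 3.3 concerns convergent runs, and Example 3 below shows that the RKS iteration need not converge. For $r\ge1$, we now obtain a bound without that assumption by averaging the squared signal before updating the variances. This kind of averaging is familiar from the online EM algorithm [8].

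Let $\chi(s)=\varphi(\sqrt s)$. It is smooth on $[0,\infty)$, because the right side of (1) has positive derivative on $[\varphi(0),\infty)$. Starting from $s^0\in[0,\infty)^n$, the *relaxed iteration* is as follows:

(a) Set $\xi^t=\chi(s^t)$, and compute $z^{t+1}$ by a step of time $\rho^t\le1$.

(b) Set $s_j^{t+1}=(1-h_t)s_j^t+h_t(z_j^{t+1})^2$, where $0<h_t\le1$.

The choice $h_t=1$ gives the runs of Section 3. Define

$$H_t=\sum_{i<t}h_i,\qquad \overline z^{\,t}=\frac1{H_t}\sum_{i<t}h_iz^{i+1},$$

$$L(s)=\sum_j\ell_j(s_j),\qquad \ell_j(s_j)=\int_{(z_j^*)^2}^{s_j}\frac{\chi(u)-\xi_j^*}{\chi(u)^2}\,du\ \ge0 .$$

For $r=1$, the function $L$ is comparable to a relative entropy. Logarithmic potentials of this kind are used for damped reweighted least squares with exact solves in [17]. The telescoping argument below is that of mirror descent [1].

**Theorem 4.1.** *Let $r\ge1$.*

*(a) There is an $\overline h>0$, depending only on $\mathsf A,b,r,\eta$ and $s^0$, such that every relaxed iteration with all $h_t\le\overline h$ satisfies, for $t\ge1$,*

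$$\Psi(\overline z^{\,t})-\Psi^*\le4\delta^2+\frac{L(s^0)}{H_t}+\frac2{H_t}\sum_{i<t}h_i(1-\rho^i)\|b-\mathsf Az^{i+1}\|^2 . \tag{14}$$

*In particular, with completed steps and constant $h_t=h\le\overline h$,*
$$\Psi(\overline z^{\,t})-\Psi^*\le4\delta^2+\frac{L(s^0)}{ht}.$$

*(b) If $r=1$, then (14) holds for the computable choice*
$$h_t=\frac14\Big(2+\max_j\frac{|z_j^{t+1}|}{\xi_j^t}\Big)^{-2}.$$
*For this choice,*
$$h_t\ge\frac14\Big(2+\|b\|\max_j\|a_j\|\Big)^{-2},\qquad L(s^0)\le4\sum_j\Big(\xi_j^0-\xi_j^*+\xi_j^*\log\frac{\xi_j^*}{\xi_j^0}\Big).$$

Proof: Consider one iteration, and use the notation of Lemma 3.2 with $\xi=\xi^t$ and $z=z^{t+1}$. By (1),

$$s_j^{t+1}-s_j^t=h_t\,\xi_j^2\big(v_j^2-2V'(\xi_j)\big).$$

Since $\ell_j'(s_j^t)=(\xi_j-\xi_j^*)/\xi_j^2$, Taylor's formula gives

$$L(s^{t+1})-L(s^t)=h_tJ+\mathcal R,\qquad \mathcal R=\frac{h_t^2}2\sum_j\ell_j''(\widetilde s_j)\,\xi_j^4\big(v_j^2-2V'(\xi_j)\big)^2,$$

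with $\widetilde s_j$ between $s_j^t$ and $s_j^{t+1}$. We show below that, in both cases,

$$\mathcal R\le h_t(Q^*+W). \tag{15}$$

Granting this, (12) implies

$$h_t\big(\Psi(z^{t+1})-\Psi^*\big)+L(s^{t+1})-L(s^t)\le h_t\big(4\delta^2+2(1-\rho^t)\|b-\mathsf Az^{t+1}\|^2\big).$$

Summing over the iterations, and using $L\ge0$ and the convexity of $\Psi$, we obtain (14).

To prove (15), note first that by (3),

$$\big(v_j^2-2V'(\xi_j)\big)^2\le2(v_j+v_j^*)^2(v_j-v_j^*)^2+8\big(V'(\xi_j)-V'(\xi_j^*)\big)^2. \tag{16}$$

Also, $|v_j|\le\|a_j\|\|b\|$ by (9).

(a) Choose $\xi_{\max}\ge\max_j\xi_j^0$ as in Proposition 3.5. Each $s_j^{t+1}$ lies between $s_j^t$ and $(z_j^{t+1})^2$, so by induction all $\xi^t$ remain in $[\varphi(0),\xi_{\max}]^n$. The factors $\ell_j''(\widetilde s_j)\xi_j^4$ and $(v_j+v_j^*)^2/\xi_j^*$ are therefore uniformly bounded.

The function $V'$ is increasing, and it is Lipschitz on compact subsets of $(0,\infty)$. Hence $(V'(\xi_j)-V'(\xi_j^*))^2$ is at most a constant times the $j$th term of $W$. By (16), $\mathcal R\le Ch_t^2(Q^*+W)$ for some $C\ge1$ depending only on $\mathsf A,b,r,\eta$ and $s^0$. Thus (15) holds with $\overline h=1/C$.

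(b) For $r=1$, we have $s=2\chi(\chi-\eta)$ and $\chi\ge\eta$. Therefore $1/\chi'=4\chi-2\eta\in[2\chi,4\chi]$, and

$$\ell_j''=\Big(\frac{2\xi_j^*}{\chi^3}-\frac1{\chi^2}\Big)\chi'\le\frac{\xi_j^*}{\chi^4}.$$

Since $h_t\le1/2$, we have $\widetilde s_j\ge s_j^t/2$. Both $\chi(s)$ and $s/\chi(s)^2=2(1-\eta/\chi(s))$ are increasing, so $\chi(\widetilde s_j)^2\ge\xi_j^2/2$. It follows that $\ell_j''(\widetilde s_j)\xi_j^4\le4\xi_j^*$.

Moreover, $(v_j^*)^2=2(1-\eta/\xi_j^*)<2$, and

$$\xi_j^*\big(V'(\xi_j)-V'(\xi_j^*)\big)^2=\frac\eta{\xi_j}\,(\xi_j-\xi_j^*)\big(V'(\xi_j)-V'(\xi_j^*)\big),\qquad \frac\eta{\xi_j}\le1 .$$

With these bounds, (16) gives

$$\mathcal R\le4h_t^2(2+\|v\|_\infty)^2Q^*+16h_t^2W\le h_t(Q^*+W),$$

which is (15). The lower bound on $h_t$ follows from $|v_j|\le\|a_j\|\|b\|$. Finally, the substitution $x=\chi(u)$ yields

$$\ell_j(s_j^0)=\int_{\xi_j^*}^{\xi_j^0}\frac{x-\xi_j^*}{x}\cdot\frac{4x-2\eta}{x}\,dx\le4\int_{\xi_j^*}^{\xi_j^0}\frac{x-\xi_j^*}{x}\,dx ,$$

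and evaluating the integral gives the bound on $L(s^0)$. □

The bounds in (b) contain no negative power of $\eta$. This matters because the gamma model promotes sparsity when $\eta$ is small.

## 5. Examples

The following examples are verified analytically. In all of them $r\ge1$ and $\eta>0$, so the objective function is strictly convex. Unless stated otherwise, the RKS rule uses only the test on $G$, with $\tau=1$.

### 5.1. Example 1: the terms in $\delta$ and the stopping rule are needed

Let $m=n=1$ and $\mathsf A=1$. Take $\xi^0\ge1$, and $b>0$ with $\varphi(b)\ge1$. For any $\xi\ge1$, we have $N=1$ and $\rho_1=1/\xi\le1$. Thus the RKS step and the completed step both return $z=b$ in every iteration, with or without relaxation, and $R=0$.

By (2), the only data with MAP estimate $z$ are $\widetilde b=b+\pi'(b)$. Since $0<z^*<b$ and $\delta=b-z^*=\pi'(z^*)$,

$$|\widetilde b-b|\ge\delta,\qquad \Psi(z)-\Psi^*\ge\tfrac12(z-z^*)^2=\tfrac12\delta^2 .$$

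The terms in $\delta$ in Theorems 3.3 and 4.1 are therefore optimal up to absolute factors. In this example the perturbation exactly cancels the shrinkage of the MAP estimate.

If instead $\mathsf A=a>0$ and CGLS is always run to termination, then $z=b/a$, $R=0$ and $\delta\le b$. However, $\widetilde b-b=\pi'(b/a)/a\to\infty$ as $a\to0$. Without a restriction on the times, no bound of the form $C(\delta+R)$ holds.

### 5.2. Example 2: stalling

Assume that $\varphi(0)\le1$. Let $\mathsf A$ be any matrix of rank $m$ with a singular value smaller than one, and start from $\xi^0=(1,\dots,1)$. The cone

$$\mathscr C=\{b:\ \|\mathsf A^{\mathsf T}b\|>\|\mathsf A\mathsf A^{\mathsf T}b\|\}$$

is open and nonempty. If $b\in\mathscr C$ and all variances equal some $c\le1$, then

$$\rho_1=\frac{\|\mathsf A^{\mathsf T}b\|^2}{c\,\|\mathsf A\mathsf A^{\mathsf T}b\|^2}>1 .$$

By Lemma 2.1, the RKS solution is $w_0=0$, with or without the discrepancy test. All variances then become $\varphi(0)$, so $z^t=0$ for every $t\ge1$.

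The only data with MAP estimate zero are $\widetilde b=0$, so the backward error equals $\|b\|=R$. On the other hand, comparing $z^*$ with $\mathsf A^+b$ gives

$$\tfrac12\delta^2\le\sum_j\big(\pi((\mathsf A^+b)_j)-\pi(0)\big)=o(\|b\|^2),\qquad\|b\|\to\infty,$$

because $\pi'(x)/x=1/\varphi(x)\to0$ as $|x|\to\infty$. Hence the term in $R$ cannot be omitted from Theorem 3.3(a). By part (b), such limits do not occur with completed steps.

### 5.3. Example 3: cycling

Write $\xi_{\min}=\varphi(0)$. Let $\mathsf A\in\mathbb R^{2\times2}$ and $b$ satisfy

$$\mathsf A^{\mathsf T}\mathsf A=\frac4{3\xi_{\min}}\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\qquad b=\mathsf Az',\qquad z'=\begin{bmatrix}X\\0\end{bmatrix},\quad X>0 .$$

The columns have equal norms, as in the sensitivity scaling of [6]. For any $\xi$, the first CGLS iterate gives

$$\mathsf D_\xi^{1/2}w_1=\frac{X(\xi_1+\xi_2/4)}{\xi_1^2+\xi_1\xi_2/2+\xi_2^2/4}\begin{bmatrix}\xi_1\\ \xi_2/2\end{bmatrix}\ne z'. \tag{17}$$

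Thus $N=2$, and the second iterate gives $z'$. Direct computation and (5) show that

$$\rho_1=\frac{3\xi_{\min}}4\cdot\frac{\xi_1+\xi_2/4}{\xi_1^2+\xi_1\xi_2/2+\xi_2^2/4}\le\frac{3\xi_{\min}}{4\xi_1},\qquad \rho_2=\frac{\xi_{\min}}{\xi_1}+\frac{\xi_{\min}}{\xi_2}.$$

At $\xi=\varphi(z')=(\varphi(X),\xi_{\min})$, we have $\rho_1<1<\rho_2$. The RKS rule therefore returns the vector (17), which we call $z''$. As $X\to\infty$,

$$z_1''=X(1+o(1)),\qquad z_2''=\frac{\xi_{\min}X}{2\varphi(X)}(1+o(1)).$$

Since $X/\varphi(X)=\sqrt{2V'(\varphi(X))}$ tends to $\sqrt2$ or to infinity, we have $z_2''\ge\xi_{\min}/2$ for large $X$. At $\xi=\varphi(z'')$, it follows that

$$\rho_1+\rho_2\le\frac{7\xi_{\min}}{4\varphi(z_1'')}+\frac{\xi_{\min}}{\varphi(\xi_{\min}/2)}<1$$

for large $X$. The rule then accepts both CGLS steps and returns $z'$. The approximate IAS thus alternates between $z'$ and $z''$ indefinitely.

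The inequalities that decide the stopping index are strict, so a cycle persists under small perturbations of $\mathsf A$ and $b$. If $\xi_{\min}\le1/3$, the start $\xi^0=(1,1)$ has $\rho_1+\rho_2\le11/12$ and enters the cycle at once.

The example also applies to the full rule (4) with $\tau=1$. Append a zero row to $\mathsf A$ and the entry $2$ to $b$. The iterates and the increments of $G$ are unchanged, and the discrepancy test is never triggered.

## 6. Conclusions

The approximate IAS algorithm does not in general minimize the MAP objective function. For convex generalized gamma hypermodels, however, its limits are exact MAP estimates for perturbed data. When CGLS is stopped before the Tikhonov functional increases, the perturbation is bounded by an absolute multiple of the discrepancies of the MAP and qMAP estimates. The same stopping test bounds the number of inner iterations in terms of the effective support.

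The test can stop too early, and it can produce cycles. In the convex range, advancing CGLS to time one removes the dependence on the discrepancy of the limit. Sufficient relaxation then gives a bound on the objective value of the averaged iterates for every run.

We have not proved that the iterates themselves converge with completed steps, with or without relaxation, and we do not claim that the numerical constants are the best possible. In the non-convex range, our result identifies the limit as a critical point for perturbed data, but not as a global minimizer.
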